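# A Short Existence Proof for the Backstepping Kernel of Coupled Linear Parabolic PIDEs with Distinct Diffusion Coefficients

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the theorem of Deutscher and Kerschbaum that the backstepping kernel equations for coupled linear parabolic partial integro-differential equations (PIDEs) have a piecewise $C^2$-solution. The assumptions are theirs: positive $C^2$ diffusion coefficients that differ at every point, $C^1$ coupling terms, and decoupled Dirichlet, Neumann or Robin conditions at the unactuated boundary. The source terms of each kernel element are collected in one measure, which is evaluated on a characteristic cone and its mirror image. A single monotonicity property of the cones then yields both the zero boundary values of the off-diagonal elements and a contraction estimate. No artificial boundary conditions, auxiliary unknowns or inductive growth bounds are needed. The closed-loop decay estimate follows, with a polynomial factor if several target subsystems share the dominant eigenvalue.**

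*Index Terms*—Parabolic systems, coupled PIDEs, backstepping, kernel equations, method of images.

## I. Introduction

The *backstepping method* stabilizes a boundary controlled system by mapping it into a stable target system with a Volterra transformation (see [14] for a survey). Its central step is to solve the *kernel equations* for this transformation. Scalar parabolic PIDEs were treated in [12], spatially-varying diffusion in [13], and coupled systems with constant coefficients in [1].

For *coupled systems with distinct, spatially-varying diffusion coefficients* two approaches are available. Vazquez and Krstic [15] reduce the kernel equations to $2n^2$ first-order equations and invoke the existence theory for hyperbolic systems in [6], [8]. They admit convective coupling, but assume Dirichlet boundary conditions (BCs) and have no integral terms. Deutscher and Kerschbaum [4] cover PIDEs with mixed BCs. Their main result, [4, Th. 2], is the existence of a piecewise $C^2$ kernel. The proof maps each kernel element to its own domain, adds artificial BCs and derives $2n^2$ integral equations. An induction then bounds every term of the successive approximation. This approach is developed further in [9], [10], where one preliminary transformation is saved.

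This paper proves [4, Th. 2] under unchanged assumptions by a shorter route. Each kernel element solves a wave equation, and its boundary data are regarded as sources carried by the boundary. Integrating all sources over a suitably oriented *characteristic cone* gives one integral equation per element on the original triangle. The orientation is chosen so that one function, common to a whole row of the kernel, is largest at the apex of each cone. This fact gives the zero BC on the diagonal and makes the integral operator a contraction. The other BCs and the regularity are read off from two formulas for the first derivatives. Beyond calculus, the proof uses only Fubini's theorem, dominated convergence and Banach's fixed point theorem.

Several ingredients are known. The normal form in Section IV-A is the Liouville transformation used in [13], [4]. Cone integrals and reflections are the classical tools for the wave equation, and integral equations of this kind are standard for scalar transformation operators [11]. Exponentially weighted norms are due to Bielecki [2]. Weights that are monotone along the characteristics, and contraction arguments based on them, have been used for first-order hyperbolic kernel equations in [6], [8], [3] (see also [7]). The weight below is of that type. The contribution is the cone representation (16) of the coupled kernel and the proof that results from it.

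The next section states the problem, and Section III recalls the target system and the kernel equations. Section IV contains the whole existence proof. Closed-loop stability is deduced in Section V. An example then explains two points in which the argument and the decay estimate depart from [4].

## II. Problem Formulation

The plant consists of $n$ coupled PIDEs on $0<z<1$, $t>0$:

$$\partial_t x=\Lambda(z)\partial_z^2x+A(z)x+A_0(z)x(0,t)+\int_0^zF(z,\zeta)x(\zeta,t)\,d\zeta, \tag{1a}$$

$$x_j(0,t)=0\quad (j\le m),\qquad \partial_zx_j(0,t)+q_jx_j(0,t)=0\quad (j>m), \tag{1b}$$

$$B^1\partial_zx(1,t)+B^0x(1,t)=u(t). \tag{1c}$$

Here $0\le m\le n$, $q_j\in\mathbb R$, and $B^0,B^1\in\mathbb R^{n\times n}$ with $B^1$ diagonal. As in [4], the following is assumed throughout.

- $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with positive $\lambda_i\in C^2[0,1]$, and $\lambda_i(z)\ne\lambda_j(z)$ for all $z\in[0,1]$ and $i\ne j$.
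- The entries of $A$ and $A_0$ belong to $C^1[0,1]$, and those of $F$ to $C^1([0,1]^2)$.

Since the diffusion coefficients never meet, a relation such as $\lambda_j<\lambda_i$ holds either everywhere or nowhere.

*Remark 1:* In [4] a diagonal convection term is removed by a change of state before the kernel equations are set up. System (1) and the assumptions above refer to the plant after this step. ◁

## III. State Feedback Controller Design

### A. The Target System

The design in [4] uses the *backstepping transformation*

$$\tilde x=x-\mathcal Vx,\qquad (\mathcal Vx)(z)=\int_0^zK(z,\zeta)x(\zeta)\,d\zeta . \tag{2}$$

The *target system* consists of the BCs (1b) for $\tilde x$ and

$$\partial_t\tilde x=\Lambda(z)\partial_z^2\tilde x-\mu_c\tilde x-\widetilde A_0(z)\tilde y(t), \tag{3a}$$

$$\widetilde B^1\partial_z\tilde x(1,t)+\widetilde B^0\tilde x(1,t)=0. \tag{3b}$$

Therein, $\mu_c\in\mathbb R$, $\tilde y_j=\partial_z\tilde x_j(0,t)$ for $j\le m$, and $\tilde y_j=\tilde x_j(0,t)$ for $j>m$. The matrices $\widetilde B^0,\widetilde B^1$ are diagonal and have no common zero on their diagonals. The coupling is restricted to the cascade form

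$$\widetilde A_{0,ij}=0\quad\text{for }\lambda_j\le\lambda_i. \tag{4}$$

The BC (1c) is turned into (3b) by the *state feedback*

$$u=B^1\partial_zx(1,t)+B^0x(1,t)-\widetilde B^1\partial_z\tilde x(1,t)-\widetilde B^0\tilde x(1,t). \tag{5}$$

Consider the $n$ scalar operators $\lambda_i\partial_z^2$ with the BCs (1b), (3b). Let $\mu_{\max}$ be the largest of all their eigenvalues, and let $d$ be the number of operators having this eigenvalue. The $L_2$-norm is denoted by $\|\cdot\|$.

**Theorem 1 (Stability of the target system).** *If $\widetilde A_0$ is bounded, measurable and satisfies (4), then the target system is well-posed in $(L_2(0,1))^n$, and for some $M\ge1$*

$$\|\tilde x(t)\|\le M(1+t)^{d-1}e^{(\mu_{\max}-\mu_c)t}\|\tilde x(0)\|,\qquad t\ge0. \tag{6}$$

This result is proved in the appendix. It is not used in Section IV.

### B. The Kernel Equations

Let $\mathcal D=\{(z,\zeta):0\le\zeta\le z\le1\}$. Its sides $\zeta=z$ and $\zeta=0$ are called the *diagonal* and the *bottom*. Define

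$$\begin{aligned}
\mathcal B[K](z,\zeta)&=K(z,\zeta)(A(\zeta)+\mu_cI)-F(z,\zeta)+\int_\zeta^zK(z,y)F(y,\zeta)\,dy,\\
\mathcal C[K](z)&=A_0(z)-\int_0^zK(z,y)A_0(y)\,dy .
\end{aligned} \tag{7}$$

Written element by element, the *kernel equations* [4, (24)] are

$$\lambda_i(z)\partial_z^2K_{ij}-\partial_\zeta^2\big(\lambda_j(\zeta)K_{ij}\big)=\mathcal B_{ij}[K]\quad\text{in }\mathcal D, \tag{8a}$$

$$\lambda_j(0)K_{ij}=-\widetilde A_{0,ij}\quad\text{on the bottom},\ j\le m, \tag{8b}$$

$$(\partial_\zeta+q_j)\big(\lambda_j(\zeta)K_{ij}\big)=\widetilde A_{0,ij}+\mathcal C_{ij}[K]\quad\text{on the bottom},\ j>m, \tag{8c}$$

$$2\lambda_i\partial_zK_{ij}+(\lambda_i+\lambda_j)\partial_\zeta K_{ij}+\lambda_j'K_{ij}=-(A_{ij}+\mu_c\delta_{ij})\quad\text{on the diagonal}, \tag{8d}$$

$$K_{ij}(z,z)=0\quad(j\ne i),\qquad K_{ii}(0,0)=0. \tag{8e}$$

For $\lambda_j>\lambda_i$, equations (8b) and (8c) merely define $\widetilde A_{0,ij}$. For $\lambda_j\le\lambda_i$ they are BCs because of (4).

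A function is called $C^k$ on a closed region if its derivatives up to order $k$ exist in the interior and extend continuously to the boundary. A piecewise $C^2$-solution has to satisfy (8a) on each piece, and derivatives in the BCs are taken from the adjacent piece.

## IV. Solution of the Kernel Equations

The rows of $K$ are not coupled in (8). Hence the row index $i$ is fixed in this section.

### A. Normal Form of the Kernel Equations

For $k=1,\dots,n$ put

$$c_k=\sqrt{\lambda_k},\qquad \phi_k(z)=\int_0^z\frac{dy}{c_k(y)},\qquad p_k=\lambda_k^{3/4}\big(\lambda_k^{1/4}\big)''.$$

For each column index $j$, which is suppressed in the new symbols, let

$$K_{ij}=wG,\quad w=\frac{\lambda_i(z)^{1/4}}{\lambda_j(\zeta)^{3/4}},\qquad
\xi=\frac{\phi_i(z)+\phi_j(\zeta)}2,\quad \eta=\frac{\phi_i(z)-\phi_j(\zeta)}2. \tag{9}$$

The pair $(\xi,\eta)$ is a $C^3$ coordinate system on $[0,1]^2$, in which this square is a tilted rectangle. One has $\eta\le\xi$ with equality exactly on the bottom, and

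$$\partial_\xi=c_i(z)\partial_z+c_j(\zeta)\partial_\zeta,\qquad \partial_\eta=c_i(z)\partial_z-c_j(\zeta)\partial_\zeta. \tag{10}$$

The type of the element is recorded by

$$(s,\kappa)=\begin{cases}(1,-1),&\lambda_j\le\lambda_i,\ j\le m,\\ (1,1),&\lambda_j\le\lambda_i,\ j>m,\\ (-1,0),&\lambda_j>\lambda_i.\end{cases} \tag{11}$$

With subscripts denoting derivatives, (8) is equivalent to

$$G_{\xi\eta}=f\quad\text{in }\mathcal D,\qquad G_\xi=h\quad\text{on the diagonal}, \tag{12a}$$

$$G=0\quad\text{on the diagonal if }j\ne i,\text{ and at the origin if }j=i, \tag{12b}$$

$$G=0\quad\text{on the bottom if }\kappa=-1, \tag{12c}$$

$$G_\eta-G_\xi=2b\quad\text{on the bottom if }\kappa=1, \tag{12d}$$

where

$$\begin{aligned}
f&=\frac{\mathcal B_{ij}[K]}{w}+\big(p_j(\zeta)-p_i(z)\big)G,\qquad h=-\frac{A_{ij}+\mu_c\delta_{ij}}{(c_i+c_j)\,w},\\
b&=c_j(0)\Big(q_j+\frac{\lambda_j'(0)}{4\lambda_j(0)}\Big)G-\frac{\mathcal C_{ij}[K]}{c_j(0)\,w}\ \text{ if }\kappa=1,\qquad b=0\ \text{ otherwise}.
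\end{aligned} \tag{13}$$

The functions $h$ on the diagonal and $b$ on the bottom are regarded as functions of $\xi$.

To verify this, apply the identity $\lambda_k(\lambda_k^{1/4}v)''=\lambda_k^{1/4}\big(c_k(c_kv')'+p_kv\big)$ in each variable. The left side of (8a) becomes $w\big(G_{\xi\eta}+(p_i(z)-p_j(\zeta))G\big)$. The left side of (8c) is $\lambda_jw\big(G_\zeta+(q_j+\lambda_j'/(4\lambda_j))G\big)$, and $G_\eta-G_\xi=-2c_jG_\zeta$.

Finally, given (8e), the left side of (8d) equals $(c_i+c_j)wG_\xi$. For $j\ne i$ one has $G=0$ and $G_\zeta=-G_z$ on the diagonal, so both expressions equal $(\lambda_i-\lambda_j)wG_z$. For $j=i$ one has $w=1/c_i$ on the diagonal, and both equal $2c_i\frac{d}{dz}\big(c_i(z)K_{ii}(z,z)\big)$.

### B. Kernel Integral Equations

For any continuous row $(K_{i1},\dots,K_{in})$, the functions (13) are continuous. They define the signed *source measure*

$$\nu(E)=\iint_Ef\,d\xi\,d\eta+\int_{E\cap\text{diagonal}}h\,d\xi+\int_{E\cap\text{bottom}}b\,d\xi,\qquad E\subset\mathcal D. \tag{14}$$

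For $P\in\mathcal D$ introduce the *cone* and the *mirror cone*

$$\Omega(P)=\{Q\in\mathcal D:\ \eta_Q\le\eta_P,\ s\xi_Q\le s\xi_P\},\qquad \Omega^*(P)=\{Q\in\mathcal D:\ \xi_Q\le\eta_P\}. \tag{15}$$

The cone opens towards decreasing $z$ if $s=1$ and towards increasing $\zeta$ if $s=-1$. The mirror cone is only needed for $s=1$. In that case $\eta\le\xi$ implies $\Omega^*(P)\subset\Omega(P)$, with equality for $P$ on the bottom.

The *kernel integral equations* are

$$\boxed{\,G(P)=s\,\nu\big(\Omega(P)\big)+\kappa\,\nu\big(\Omega^*(P)\big),\qquad j=1,\dots,n.\,} \tag{16}$$

Their analysis rests on the *travel time*

$$\tau(z,\zeta)=\phi_i(z)-\phi_i(\zeta). \tag{17}$$

It is independent of $j$, nonnegative on $\mathcal D$, and zero exactly on the diagonal.

**Lemma 1 (Monotonicity).** *If $Q\in\Omega(P)$, then $\tau(Q)\le\tau(P)$. The inequality is strict if $j\ne i$ and $Q\ne P$.*

*Proof:* By (10),

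$$\tau_\eta=1+\frac{c_j(\zeta)}{c_i(\zeta)}>0,\qquad s\tau_\xi=\Big|1-\frac{c_j(\zeta)}{c_i(\zeta)}\Big|\ge0$$

on the whole square, and the second inequality is strict for $j\ne i$. The square is convex in the coordinates $(\xi,\eta)$, so the claim follows by integrating along the segment from $Q$ to $P$. ∎

### C. Successive Approximation

**Lemma 2 (Continuous solution).** *The equations (16) have exactly one continuous solution $(K_{i1},\dots,K_{in})$. It satisfies (12b) and (12c).*

*Proof:* The right side of (16) is continuous in $P$ by dominated convergence. Indeed, lines $\xi=\text{const}$ and $\eta=\text{const}$ carry no mass of $|\nu|$. The only exception is the diagonal $\eta=0$ for $j=i$, and its points satisfy $\eta_Q\le\eta_P$ for every $P\in\mathcal D$. After multiplication by $w$, (16) is therefore a fixed point equation in $C(\mathcal D)^n$. Equip this space with the complete norm

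$$\|K\|_N=\max_j\max_{\mathcal D}e^{-N\tau}|K_{ij}|,\qquad N>0.$$

Take two rows at distance $\delta$. They have the same $h$. The values of $f$ and $b$ at $(z,\zeta)$ involve the row only at points $(z,y)$ with $\zeta\le y\le z$, where $\tau(z,y)\le\tau(z,\zeta)$. So the two functions $f$, and likewise the two functions $b$, differ by at most $M_1\delta e^{N\tau}$, with $M_1$ independent of $N$.

By Lemma 1, (16) integrates these differences over subsets of $\{\tau\le\tau(P)\}$. Since $\tau_z=1/c_i(z)$, for every fixed $\zeta$

$$\int_{\{z\in[\zeta,1]:\ \tau(z,\zeta)\le\tau(P)\}}e^{N\tau(z,\zeta)}\,dz\le\frac{\max c_i}{N}\,e^{N\tau(P)}.$$

As the derivatives of $\xi$ and $\eta$ are bounded, this controls both the area integral and the bottom integral in (14). Hence the images of the two rows have distance at most $M_2\delta/N$, with $M_2$ independent of $N$. For $N>M_2$ Banach's theorem gives the unique fixed point.

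If $j\ne i$ and $P$ lies on the diagonal, then $\tau(P)=0$, and Lemma 1 forces $\Omega(P)=\{P\}$. The same holds for $j=i$ at the origin, which is the only point with $\xi\le0$. Since $\nu$ has no atoms, (12b) follows. On the bottom the two terms of (16) cancel if $\kappa=-1$, which gives (12c). ∎

### D. Derivatives of the Kernel

The diagonal is the graph $\eta=\ell(\xi)$ of a $C^2$-function with $\ell(0)=0$ and $\ell'=(c_j-c_i)/(c_j+c_i)$. Thus $\ell=0$ for $j=i$, and $s\ell'<0$ otherwise. The maximum $\eta_0$ of $\ell$ is attained at the origin if $s=1$ and at the corner $z=\zeta=1$ if $s=-1$.

The *line of separation* $\Gamma_j=\{\eta=\eta_0\}$ divides $\mathcal D$ into the closed curvilinear triangles

$$\mathcal D_j^-=\mathcal D\cap\{\eta\le\eta_0\},\qquad \mathcal D_j^+=\mathcal D\cap\{\eta\ge\eta_0\}.$$

For $j=i$ there is only the piece $\mathcal D_i^+=\mathcal D$.

Let $P$ be an interior point of a piece. Two edges of $\Omega(P)$ start at $P$. On each of them $z$, $\zeta$ and $\tau$ are monotone, so each leaves $\mathcal D$ exactly once.

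- On the edge $\xi=\text{const}$, $z$ decreases and $\zeta$ increases. It ends on the diagonal, at $\eta=\ell(\xi)$.
- On the edge $\eta=\text{const}$, both $z$ and $\zeta$ decrease if $s=1$, and both increase if $s=-1$. It ends either on the diagonal, where $\eta\le\eta_0$, or on the bottom ($s=1$) or the side $z=1$ ($s=-1$), where $\eta\ge\eta_0$.

The second edge therefore ends at $\xi=r(\eta)$, where

$$r(\eta)=\begin{cases}\ell^{-1}(\eta)&\text{on }\mathcal D_j^-,\\ \eta&\text{on }\mathcal D_j^+\text{ if }s=1,\\ \phi_i(1)-\eta&\text{on }\mathcal D_j^+\text{ if }s=-1.\end{cases} \tag{18}$$

On each piece, $r$ is $C^2$. From now on, the arguments of $f$ and $G$ are the coordinates $(\xi,\eta)$.

**Lemma 3 (First derivatives).** *The function $G$ from Lemma 2 is $C^1$ on each piece $\mathcal D_j^\pm$, with*

$$G_\xi=H(\xi,\eta):=h(\xi)+\int_{\ell(\xi)}^{\eta}f(\xi,y)\,dy, \tag{19a}$$

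$$G_\eta=g(\eta)+\int_{r(\eta)}^{\xi}f(y,\eta)\,dy, \tag{19b}$$

*where*

$$g(\eta)=\begin{cases}-r'(\eta)\,h(r(\eta))&\text{on }\mathcal D_j^-,\\ b(\eta)+\kappa\big(H(\eta,\eta)+b(\eta)\big)&\text{on }\mathcal D_j^+.\end{cases} \tag{20}$$

*In particular, (12a) and (12d) hold.*

*Proof:* A small change of $\xi_P$ or $\eta_P$ changes $\Omega(P)$ by a strip along the first or second edge. Apply Fubini's theorem with slices parallel to that edge. Each slice contributes the integral of $f$ along it and the density of the boundary part of $\nu$ at its end point. These contributions depend continuously on the slice.

For the first edge the contribution is $H$. As $\xi_P$ increases, the strip is gained if $s=1$ and lost if $s=-1$, while $\Omega^*(P)$ does not change. This proves (19a). The same slicing gives

$$\nu(\Omega^*(P))=\int_0^{\max(\eta_P,0)}\big(H(y,y)+b(y)\big)\,dy. \tag{21}$$

For the second edge, the strip is gained as $\eta_P$ increases. The integral of $f$ over the slice is $s\int_{r(\eta)}^\xi f(y,\eta)\,dy$. The density at its end point with respect to $d\eta$ is $|r'|h(r)=-sr'h(r)$ on the diagonal, $b$ on the bottom, and zero on the side $z=1$. Multiplying by $s$ and adding $\kappa$ times the derivative of (21) gives (19b) and (20). Here it is used that $b=\kappa=0$ if $s=-1$, and that $\eta_0=0$ if $s=1$.

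The right sides of (19) are continuous on each closed piece. Equation (19a) yields (12a). If $\kappa=1$, the bottom lies in $\mathcal D_j^+$ and has $\xi=\eta=r(\eta)$. There $G_\eta=2b+H=2b+G_\xi$, which is (12d). ∎

It remains to differentiate (19) once more. This gives the main result.

**Theorem 2 (Kernel equations).** *Let $\lambda_1,\dots,\lambda_n\in C^2[0,1]$ be positive and pairwise different at every point, and let $A$, $A_0$ and $F$ be $C^1$. Then, for all $m\in\{0,\dots,n\}$ and all real $q_j$ and $\mu_c$, the kernel equations (8) with (4) have a piecewise $C^2$-solution on $\mathcal D$. More precisely, $K$ is continuous, each $K_{ii}$ is $C^2$ on $\mathcal D$, and every other element is $C^2$ on both closed sides of its line of separation.*

*Proof:* By Lemmas 2 and 3, it suffices to show that the right sides of (19) are $C^1$ on $\mathcal D_j^\pm$. The following form of the Leibniz rule is used.

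> Let $\alpha,\beta$ be $C^1$, and let $\varphi(y,P)$ be continuous and Lipschitz in $P$, uniformly in $y$. Suppose that for each $P$ the function $\varphi(y,\cdot)$ is $C^1$ near $P$ for all but finitely many $y$ between $\alpha(P)$ and $\beta(P)$. Then $\int_{\alpha(P)}^{\beta(P)}\varphi(y,P)\,dy$ is $C^1$.

Neighbourhoods are relative to the closed region in which $P$ varies. The rule holds because the difference quotients of $\varphi$ are bounded and converge for almost every $y$. Dominated convergence gives first the usual Leibniz formula and then its continuity up to the boundary.

By Lemma 3, each $K_{ik}$ is continuous on $\mathcal D$ and $C^1$ on both closed sides of $\Gamma_k$, hence Lipschitz. The curve $\Gamma_k$ is a level line of $\phi_i(z)-\phi_k(\zeta)$. Applying $\partial_\zeta$, $\partial_\eta$ and $\partial_\xi$ to this function gives

$$-\frac1{c_k(\zeta)},\qquad 1+\frac{c_j(\zeta)}{c_k(\zeta)},\qquad 1-\frac{c_j(\zeta)}{c_k(\zeta)}.$$

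None of these vanishes anywhere, except the last one for $k=j$. So every path of integration in (7) and (19) meets each $\Gamma_k$ at most once, with the possible exception of (19b) for $k=j$. In that case the paths stay in the piece $\mathcal D_j^\pm$ under consideration, on which $K_{ij}$ is $C^1$.

The rule therefore shows that both integrals in (7) are $C^1$. Thus $\mathcal B_{ij}[K]/w$ is a $C^1$-function plus a combination of the $K_{ik}$ with $C^1$ coefficients, and the rule applies to its integrals in (19).

The remaining terms of $f$ contain $p_i(z)$ and $p_j(\zeta)$, which are only continuous. In these terms take $\phi_i(z)=\xi+\eta$ and $\phi_j(\zeta)=\xi-\eta$, respectively, as the variable of integration. For instance, the integral of $p_i(z)G$ in (19a) becomes

$$\int_{\xi+\ell(\xi)}^{\xi+\eta}p_i\big(\phi_i^{-1}(y)\big)\,G(\xi,y-\xi)\,dy .$$

The continuous factor no longer depends on $P$, so the rule applies again.

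Since $h$ is $C^1$, it follows that $H\in C^1(\mathcal D)$. Likewise, the integral in (19b) is $C^1$ on each piece. The function $b$ is $C^1$, because $\mathcal C[K]$ is $C^1$ and the bottom lies in $\mathcal D_j^+$ when $\kappa=1$. By (20), $g$ is then $C^1$ on each piece. Consequently $G$ is $C^2$ on $\mathcal D_j^\pm$, and so is $K_{ij}=wG$. ∎

*Remark 2:* For $\lambda_j>\lambda_i$, the values of the kernel on the side $z=1$ are a design freedom in [4]. They can also be prescribed here, provided they vanish at the corner $z=\zeta=1$, as (8e) requires of a continuous kernel. For $P\in\mathcal D_j^+$ let $P_1$ be the end of the edge $\eta=\text{const}$. In (16), replace $\Omega(P)$ by $\Omega(P)\setminus\Omega(P_1)$ and add a $C^2$-function $\chi(\eta)$ with $\chi(\eta_0)=0$. Then $G=\chi$ at $z=1$. The proof is unchanged, except that now $g=H(P_1)+\chi'$ on $\mathcal D_j^+$. ◁

## V. Closed-Loop Stability

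The transformation (2) can be inverted by a Neumann series, so no inverse kernel equations have to be solved.

**Theorem 3 (Closed-loop stability).** *Under the assumptions of Section II, let $K$ be the kernel of Theorem 2. Then the closed-loop system (1), (5) is well-posed in $(L_2(0,1))^n$, and for some $M\ge1$*

$$\|x(t)\|\le M(1+t)^{d-1}e^{(\mu_{\max}-\mu_c)t}\|x(0)\|,\qquad t\ge0.$$

*In particular, it is exponentially stable for $\mu_c>\mu_{\max}$.*

*Proof:* Since $\|\mathcal V^l\|\le(\max_{\mathcal D}|K|)^l/(l-1)!$, the operator $I-\mathcal V$ is boundedly invertible on $L_2$. The formula $(\mathcal Vx)'=K(z,z)x+\int_0^zK_zx\,d\zeta$ and Theorem 2 show that $\mathcal V$ maps $L_2$ into $H^1$ and $H^1$ into $H^2$. Hence $x\in H^2$ if and only if $\tilde x\in H^2$. As $K(0,0)=0$, both functions have the same value and derivative at $z=0$. Together with (5), this shows that $I-\mathcal V$ maps the domain of the closed-loop operator $\mathcal L$ onto that of the target operator $\widetilde{\mathcal L}$.

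For $x$ in this domain, the definitions (7) give

$$\begin{aligned}(I-\mathcal V)\mathcal Lx-\widetilde{\mathcal L}(I-\mathcal V)x={}&\Lambda(\mathcal Vx)''-\mathcal V(\Lambda x'')+(A+\mu_cI)x\\&+\mathcal C[K]x(0)+\widetilde A_0\tilde y-\int_0^z\mathcal B[K]x\,d\zeta .\end{aligned} \tag{22}$$

Differentiation and integration by parts on each piece yield

$$\begin{aligned}\Lambda(\mathcal Vx)''-\mathcal V(\Lambda x'')={}&\int_0^z\big(\Lambda(z)K_{zz}-(K\Lambda(\zeta))_{\zeta\zeta}\big)x\,d\zeta+(\Lambda K-K\Lambda)(z,z)\,x'\\
&+\big(2\Lambda K_z+\Lambda K_\zeta+(K\Lambda)_\zeta\big)(z,z)\,x\\
&+K(z,0)\Lambda(0)x'(0)-(K\Lambda)_\zeta(z,0)\,x(0).\end{aligned}$$

The lines of separation contribute nothing here. To see this, write the line of $K_{ij}$ as $\zeta=\psi(z)$, and let $[\,\cdot\,]$ denote the value below it minus the value above it. Its contribution is

$$\big(\lambda_i(z)\psi'[\partial_zK_{ij}]+\lambda_j(\psi)[\partial_\zeta K_{ij}]\big)x_j(\psi).$$

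This vanishes, because $\lambda_i(z)\psi'^2=\lambda_j(\psi)$ and the continuity of $K_{ij}$ gives $[\partial_zK_{ij}]=-\psi'[\partial_\zeta K_{ij}]$.

By (8) and (1b), the right side of (22) is zero. Thus $\mathcal L$ and $\widetilde{\mathcal L}$ are similar. The matrix $\widetilde A_0$ given by (8b), (8c) is bounded, so Theorem 1 applies. ∎

## VI. Example

Let $n=2$, $\lambda_1=1+2z$ and $\lambda_2=2+2z$. The convergence proof in the arXiv version of [4] uses the weight $z-\gamma\zeta$ with $\gamma<1$. Its monotonicity requires $\sqrt{\lambda_1(z)}<\gamma\sqrt{\lambda_2(\zeta)}$ on $\mathcal D$, which fails here at $(z,\zeta)=(1,0)$. Lemma 1 compares the diffusion coefficients only at the same point, so it is not affected by overlapping ranges.

Next, take Neumann BCs at both ends for the plant and the target system, and let

$$A=-\mu_cI,\qquad F=0,\qquad A_0=\begin{bmatrix}0&1\\0&0\end{bmatrix}.$$

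Then $K=0$ solves (16), and $\widetilde A_0=-A_0$, $\mu_{\max}=0$, $d=2$. The closed-loop system has the solution $x(z,t)=e^{-\mu_ct}\,[\,t\ \ 1\,]^\top$. Hence the polynomial factor in Theorems 1 and 3 cannot be omitted in general. The estimates stated without it in the arXiv version of [4] are recovered for $d=1$. The later work [10] allows an arbitrarily small loss in the decay rate, which absorbs this factor.

## VII. Concluding Remarks

The Dirichlet case, the Robin case and the case without a BC at the bottom differ in (16) only by the two numbers $s$ and $\kappa$. The construction is explicit, since the iterates of (16) converge uniformly to the kernel from any continuous starting value. Convective coupling, coupled BCs at $z=0$ and intersecting diffusion coefficients lie outside the setting of [4] and are not treated here.

## Appendix

*Proof of Theorem 1.* The perturbation argument follows [4], supplemented by a count of the pole order. Two standard facts are used. A generator of an analytic semigroup remains one under a perturbation of relative bound zero [5, Th. III.2.10]. The growth bound of an analytic semigroup equals the spectral bound of its generator [5, Cor. IV.3.12].

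Write $\widetilde{\mathcal L}=\mathcal A+\Delta$, where $\mathcal A=\Lambda\partial_z^2-\mu_c$ with the BCs (1b), (3b), and $\Delta\tilde x=-\widetilde A_0\tilde y$. The operator $\mathcal A$ is a direct sum of regular Sturm–Liouville operators. It is self-adjoint for the weight $\Lambda^{-1}$, has compact resolvent, and has the largest eigenvalue $\omega=\mu_{\max}-\mu_c$. For every $\varepsilon>0$, the trace inequality $|\tilde y|\le\varepsilon\|\tilde x''\|+M_\varepsilon\|\tilde x\|$ holds. So $\Delta$ has relative bound zero, and $\widetilde{\mathcal L}$ generates an analytic semigroup.

Let $R=(\sigma-\mathcal A)^{-1}$. By (4), $(\Delta R)^n=0$, so

$$(\sigma-\widetilde{\mathcal L})^{-1}=R\sum_{l=0}^{n-1}(\Delta R)^l .$$

Thus the spectrum of $\widetilde{\mathcal L}$ is contained in that of $\mathcal A$. Again by (4), each entry on the right is a sum of products in which every scalar resolvent occurs at most once. These resolvents have simple poles as maps from $L_2$ into $H^2$, and $d$ of them have a pole at $\omega$. The pole of $(\sigma-\widetilde{\mathcal L})^{-1}$ at $\omega$ therefore has order at most $d$.

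On the corresponding spectral subspace, the semigroup is $e^{\omega t}$ times a polynomial of degree less than $d$. On the complementary subspace it is analytic with spectral bound less than $\omega$. This proves (6). ∎
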